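# A Short Pathwise Convergence Proof for Distributed Aggregative Games with Noisy Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Nedić showed that the players of a strictly monotone aggregative game reach the Nash equilibrium almost surely under persistent message noise, provided that their coupling is weakened at a suitable rate. We give a short proof of this theorem. Probability is used once, to show that the weighted noise series converges. The rest is three applications of one elementary inequality for real sequences. The stepsize and noise conditions are unchanged, and Lipschitz continuity of the pseudo-gradients is no longer needed. The argument extends to stochastic pseudo-gradients with growing variance. We also show that the finite privacy budget originally claimed alongside the theorem fails when adjacent games may differ arbitrarily in one payoff, and we prove a finite-horizon bound in its place.

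## I. Introduction

In an aggregative game, a player's cost depends on its own decision and on the average of all decisions. When no coordinator publishes this average, the players must estimate it from their neighbors' messages. Koshal, Nedić and Shanbhag [2] proved that projected gradient play based on such estimates converges when messages are exact.

Noise added for privacy calls for a further mechanism. Wang and Nedić [1] multiply the interaction term by a vanishing factor, a device also used for optimization over noisy links [3]. Their main theorem [1, Theorem 1] gives almost sure convergence to the exact equilibrium, even when the noise variance grows.

The proof in [1] derives two coupled recursions for conditional second moments, one for the decision error and one for the estimation error. A general proposition, which rests on a scalar and a vector-valued supermartingale lemma, then resolves the coupled system. This remains the only proof we know of. In particular, the recent analysis of an event-triggered variant by Meng and Ma [4] passes through the same $2\times2$ recursion. According to [1, Remark 6], the vanishing coupling prevents the two errors from being studied separately.

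We show that they can be separated. The difference between estimates and decisions obeys a stable linear recursion, driven by the noise and by the decisions, and the decisions lie in a compact set. Hence the estimates are bounded whatever the players do. The decisions therefore move slowly, so the estimates track their average. What remains is a projected gradient method with a vanishing error.

The individual tools are classical. Removing the tail of a convergent noise series is standard in stochastic approximation [5], as is treating the fast variable before the slow one [6]. The difference between estimate and decision also serves as a state variable in [7]. Our scalar lemma is a variant of those in [8, Sec. 2.2] and [9].

**Contributions:**

1. We prove [1, Theorem 1] without moment recursions, a joint Lyapunov function or a supermartingale lemma. The only convergence theorem we quote is that an $L^2$-bounded martingale converges almost surely. The Lipschitz hypothesis is weakened to boundedness on bounded sets.
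2. We show that the messages determine the equilibrium almost surely. Thus the convergence clause of [1, Theorem 2] holds, but its infinite-horizon privacy clauses are false as stated. Obstructions of this kind are known for consensus [10] and for polymatrix games [11].
3. We prove the stochastic extension [1, Theorem 3] by the same method, which also closes a gap in its original proof.

Sec. II states the assumptions and the scalar lemma. Sec. III proves the main theorem and examines privacy. Sec. IV treats stochastic games, and Sec. V concludes.

**Notations:** Vectors $x_1,\dots,x_m\in\mathbb R^d$ are stored as the rows of an $m\times d$ array $x$. Such arrays carry the Frobenius inner product and norm, while $m\times m$ matrices carry the spectral norm. We set $J=\mathbf 1\mathbf 1^T/m$, so every row of $Jx$ is the average $\bar x$. The Euclidean projection onto $K$ is $\Pi_K$. Superscripts $k$ and $j$ count iterations, all maps are Borel measurable, and *a.s.* means almost surely.

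## II. Problem Formulation and Preliminaries

### A. On Aggregative Games

Player $i\in\{1,\dots,m\}$ chooses $x_i\in K_i\subset\mathbb R^d$ to minimize $f_i(x_i,\bar x)$. Let $K=\prod_iK_i$ and $\bar K=\frac1m(K_1+\dots+K_m)$. The pseudo-gradient of player $i$ is $F_i(x_i,\bar x)=\nabla_{x_i}f_i(x_i,\bar x)$. We write $F(x,v)$ for the array with rows $F_i(x_i,v_i)$, and $\phi(x)=F(x,Jx)$.

**Assumption 1.** The sets $K_i$ are compact and convex. The cost $f_i(x_i,\bar x)$ is convex in $x_i$, and $f_i$ is $C^1$ on a neighborhood of $K_i\times\bar K$. For distinct $x,x'\in K$, we have $\langle\phi(x)-\phi(x'),x-x'\rangle>0$.

The game then has a unique Nash equilibrium $x^*$ [2]. The players' first-order conditions give $\langle\phi(x^*),x-x^*\rangle\ge0$ on $K$. Adding strict monotonicity, we obtain

$$\psi(x)\triangleq\langle\phi(x),x-x^*\rangle>0\qquad\text{for all }x\in K\setminus\{x^*\}.\tag{1}$$

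**Assumption 2.** Each $F_i$ is defined on $K_i\times\mathbb R^d$ and is bounded on bounded sets.

**Remark 1.** Assumption 2 of [1] is that $F_i(x_i,u)$ is Lipschitz in $u$, uniformly in $x_i$. It is printed for $u\in\bar K$, but [1, Lemma 4] applies it at the noisy estimates, so it is in force on all of $\mathbb R^d$. It implies our Assumption 2, because $F_i$ is bounded on $K_i\times\bar K$. Remark 3 shows that some condition outside $\bar K$ is indispensable.

The network is described by a matrix $L$. For $i\ne j$, the entry $L_{ij}$ is positive if $i$ and $j$ are neighbors and is zero otherwise.

**Assumption 3.** $L=L^T$, $L\mathbf 1=0$, and $\rho\triangleq1-\|I+L-J\|>0$.

In particular, $JL=LJ=0$. If $Jz=0$, then $(I+\gamma L)z=(1-\gamma)z+\gamma(I+L-J)z$. Hence

$$\|(I+\gamma L)z\|\le(1-\rho\gamma)\|z\|\qquad\text{whenever }Jz=0\text{ and }0\le\gamma\le1.\tag{2}$$

We need one lemma.

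**Lemma 1.** Let $a^k,b^k,c^k,q^k$ be real sequences such that $0\le q^k\to0$, $\sum_kq^k=\infty$, and $\sum_kb^k$ converges. If

$$a^{k+1}\le(1-q^k)a^k+q^kc^k+b^k$$

for all large $k$, then $\limsup a^k\le\limsup c^k$.

*Proof.* Take any real $c>\limsup c^k$. Put $t^k=\sum_{j\ge k}b^j$ and $h^k=a^k+t^k-c$. Since $t^k\to0$, for large $k$ we have $q^k\le 1$ and

$$h^{k+1}\le(1-q^k)h^k+q^k(c^k+t^k-c)\le(1-q^k)h^k.$$

The products of the factors $1-q^k$ tend to zero. So $\limsup h^k\le0$, that is, $\limsup a^k\le c$. ∎

### B. On Differential Privacy

We use the following notions from [1].

**Definition 1.** Two games with the same $K$ and $L$ are *adjacent* if exactly one cost function differs. An algorithm is *$\epsilon$-differentially private* if $\mathbb P(S)\le e^\epsilon\,\mathbb P'(S)$ for every measurable set $S$ of message sequences, whenever $\mathbb P$ and $\mathbb P'$ are the laws of the messages in adjacent games started from the same state.

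## III. The Distributed Algorithm for Aggregative Games

---

**Algorithm 1** (Wang and Nedić [1])

Fix deterministic stepsizes $\lambda^k>0$ and weakening factors $\gamma^k>0$, and start from $v^0=x^0\in K$. At iteration $k\ge0$, player $i$ holds a decision $x_i^k$ and an estimate $v_i^k$ of the average. It sends the noisy message $v_i^k+\zeta_i^k$ to its neighbors. The players then compute their respective rows of

$$x^{k+1}=\Pi_K\big[x^k-\lambda^kg^k\big],\qquad g^k\triangleq F(x^k,v^k),\tag{3}$$

$$v^{k+1}=v^k+\gamma^kL(v^k+\zeta^k)+x^{k+1}-x^k.\tag{4}$$

---

### A. Convergence Analysis

Let $\mathcal F^k$ be the $\sigma$-algebra generated by $x^0,v^0,\dots,x^k,v^k$.

**Assumption 4.** We have $\mathbb E[\zeta_i^k\mid\mathcal F^k]=0$ and $\mathbb E\|\zeta_i^k\|^2\le(\sigma_i^k)^2$, where $\sum_k(\gamma^k)^2\max_i(\sigma_i^k)^2<\infty$.

In [1] the conditioning is written with respect to $v_i^k$, and the proof uses it with respect to the history, as we do here.

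**Theorem 1.** Let Assumptions 1–4 hold, and suppose that

$$\sum_k\gamma^k=\sum_k\lambda^k=\infty,\qquad\sum_k(\gamma^k)^2<\infty,\qquad\sum_k\frac{(\lambda^k)^2}{\gamma^k}<\infty.\tag{5}$$

Then Algorithm 1 satisfies $x^k\to x^*$ and $v^k\to Jx^*$ a.s.

*Proof.* By (4), $L\zeta^k$ is $\mathcal F^{k+1}$-measurable. Assumption 4 thus makes the partial sums of $\sum_k\gamma^kL\zeta^k$ an $L^2$-bounded martingale, so the series converges a.s. Fix an outcome for which it converges. The rest of the proof is deterministic.

Define

$$r^k=\sum_{j\ge k}\gamma^jL\zeta^j,\qquad w^k=v^k-x^k+r^k.$$

Then $r^k\to0$, and (4) becomes

$$w^{k+1}=w^k+\gamma^kLv^k.\tag{6}$$

Since $w^0=r^0$ and $JL=0$, we have $Jw^k=0$ for all $k$. By (5), both $\gamma^k$ and $\lambda^k$ tend to zero. Below, $k$ is large enough that $\gamma^k\le1$.

*Part I: The estimates are bounded.* Substituting $v^k=w^k+x^k-r^k$ in (6) and using (2) gives

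$$\|w^{k+1}\|\le(1-\rho\gamma^k)\|w^k\|+\gamma^k\|L(x^k-r^k)\|.$$

The last norm is bounded because $x^k\in K$. By Lemma 1, $w^k$ is bounded, and hence so is $v^k$. Assumption 2 now yields a finite $C$, depending on the outcome, with $\|g^k\|\le C$ for all $k$.

*Part II: The estimates track the average.* Let

$$z^k=w^k+(I-J)x^k=v^k-Jx^k+r^k.$$

Then $Jz^k=0$ and $Lv^k=L(z^k-r^k)$, so (6) gives

$$z^{k+1}=(I+\gamma^kL)z^k-\gamma^kLr^k+(I-J)(x^{k+1}-x^k).$$

Fix $\delta>0$. Since $\Pi_K$ is nonexpansive, $\|x^{k+1}-x^k\|\le C\lambda^k\le\delta\gamma^k+(C\lambda^k)^2/(\delta\gamma^k)$. Therefore

$$\|z^{k+1}\|\le(1-\rho\gamma^k)\|z^k\|+\gamma^k\big(\|Lr^k\|+\delta\big)+\frac{(C\lambda^k)^2}{\delta\gamma^k}.$$

The last term is summable by (5), so Lemma 1 gives $\limsup\|z^k\|\le\delta/\rho$. As $\delta$ is arbitrary, $v^k-Jx^k\to0$.

*Part III: The decisions converge.* Each $F_i$ is uniformly continuous on a compact neighborhood of $K_i\times\bar K$, so Part II gives $g^k-\phi(x^k)\to0$. Fix $\delta>0$. There is a $\kappa>0$ such that

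$$2\psi(x)\ge\kappa\big(\|x-x^*\|^2-\delta\big)\qquad\text{for all }x\in K.\tag{7}$$

Indeed, by (1) and continuity, $\psi(x)/\|x-x^*\|^2$ is bounded away from zero on the compact set where $\|x-x^*\|^2\ge\delta$. Elsewhere the right side of (7) is negative.

With $a^k=\|x^k-x^*\|^2$, nonexpansiveness and (7) give

$$\begin{aligned}a^{k+1}\le\|x^k-x^*-\lambda^kg^k\|^2&=a^k-2\lambda^k\psi(x^k)+o(\lambda^k)\\&\le(1-\kappa\lambda^k)a^k+\kappa\lambda^k\big(\delta+o(1)\big).\end{aligned}$$

By Lemma 1, $\limsup a^k\le\delta$. Hence $x^k\to x^*$, and Part II gives $v^k\to Jx^*$. ∎

**Remark 2.** The proof gives convergence along every noise sequence, random or not, for which $\sum_k\gamma^kL\zeta^k$ converges. The condition $\sum_k(\gamma^k)^2<\infty$ is used only through $\gamma^k\to0$, and monotonicity only through (1).

**Remark 3.** The theorem fails if nothing is assumed about $F_i$ away from $\bar K$. Take two players with $K_1=[-1,1]$, $K_2=\{0\}$, $f_i=x_i^2/2$, $L_{12}=1/2$, and no noise. Let $\gamma^k=1/(k+5)$ and $\lambda^k=\gamma^k/\log(k+5)$, which satisfy (5).

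Consider the path $x_1^0=0.9$ and $x_1^k=(-1)^k$ for $k\ge1$. Along it, (4) gives

$$v_1^k=x_1^k-\frac1{2(k+4)}\sum_{j<k}x_1^j.$$

These numbers are distinct and have modulus at least $0.9$, whereas $\bar K=[-\frac12,\frac12]$. Redefining $F_1(\cdot,v_1^k)=2(-1)^k/\lambda^k$ changes nothing near $\bar K$, and it makes (3) follow this oscillating path.

### B. Privacy Analysis for Algorithm 1

Let $x^0$ be fixed. Let all noise entries be independent, with those of $\zeta^k$ having the Laplace density $e^{-|t|/\nu^k}/(2\nu^k)$. For pseudo-gradients bounded by $\bar C$, [1, Theorem 2] asserts convergence together with the privacy budget $\sum_k2\bar C\lambda^k/\nu^k$. This sum is finite for the admissible choice $\lambda^k\sim k^{-1}$, $\gamma^k\sim k^{-0.9}$, $\nu^k\sim k^{0.3}$.

The convergence assertion is a case of Theorem 1. The privacy assertion is incompatible with it, as we now show by adapting the reasoning of [10].

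**Theorem 2.** Under the hypotheses of Theorem 1, with the Laplace noise above, the following hold.

1. The messages determine $x^*$ a.s. Algorithm 1 is not $\epsilon$-differentially private for any finite $\epsilon$, even on the class of games with pseudo-gradients bounded by $1$.
2. The messages of iterations $0,\dots,T_0$ are $\epsilon$-differentially private with $\epsilon=D\sum_{k=1}^{T_0}1/\nu^k$, where $D$ is the largest $\ell_1$-diameter of the sets $K_i$.

*Proof.* Write $o^k=v^k+\zeta^k$ for the messages. Summing (4) gives

$$v^k-x^k=\sum_{j<k}\gamma^jLo^j.\tag{8}$$

An observer can subtract this quantity from $o^k$ to obtain $x^k+\zeta^k$. Almost surely, $x^k\to x^*$ and the martingale series $\sum_k\gamma^k\zeta^k$ converges. Since $\sum_k\gamma^k=\infty$, it follows that

$$\frac{\sum_{j\le k}\gamma^j(x^j+\zeta^j)}{\sum_{j\le k}\gamma^j}\longrightarrow x^*\qquad\text{a.s.}\tag{9}$$

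Now take $d=1$, $K_i=[-1,1]$ and $f_i=\sqrt{1+(x_i-\theta_i)^2}$ with $\theta\in K$. Each $F_i$ is strictly increasing in $x_i$, independent of the aggregate, and bounded by $1$. The equilibrium is $\theta$. The games $\theta=0$ and $\theta=(\frac12,0,\dots,0)$ are adjacent. The event that the statistic in (9) tends to $0$ has probability one in the first game and zero in the second. This proves 1).

For 2), fix a message sequence and two adjacent games that differ at player $i$. By (3) and (8), each player's iterates are determined by its initial state, its own cost and the earlier messages. Thus $v^k-v'^k=x^k-x'^k$ vanishes outside row $i$, has $\ell_1$-norm at most $D$, and is zero for $k=0$. The joint density of $o^0,\dots,o^{T_0}$ is the product of the Laplace densities at $o^k-v^k$. The ratio of the two joint densities is therefore at most $\exp\big(D\sum_{k=1}^{T_0}1/\nu^k\big)$. ∎

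**Remark 4.** The sensitivity calculation in [1] takes $x_i^k=x_i'^k$ and $v_i^k=v_i'^k$ for the player whose cost is changed. Equality of the noisy messages implies neither. Later work, such as [4, Definition 3], requires adjacent costs to behave alike near the equilibrium. Our counterexample does not address that narrower notion.

## IV. Extension to Stochastic Aggregative Games

Suppose that the costs are expectations and that the players can only sample their pseudo-gradients.

---

**Algorithm 2** (Wang and Nedić [1])

Run Algorithm 1 with (3) replaced by $x^{k+1}=\Pi_K[x^k-\lambda^k(g^k+\eta^k)]$, where $\eta^k$ is the sampling error.

---

Let $\mathcal G^k$ be generated by $\mathcal F^k$ and the samples drawn before iteration $k$.

**Assumption 5.** We have $\mathbb E[\eta_i^k\mid\mathcal G^k]=0$ and $\mathbb E\|\eta_i^k\|^2\le(\mu^k)^2$.

**Theorem 3.** Let Assumptions 1–5 and (5) hold, and suppose that $\sum_k(\lambda^k\mu^k)^2<\infty$. Then Algorithm 2 satisfies $x^k\to x^*$ a.s.

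*Proof.* Equation (6) and Part I used no property of the decisions other than $x^k\in K$. So $\|g^k\|\le C$ still holds, with $C$ finite a.s.

For any $\mathcal G^k$-measurable points $p^k\in K$, nonexpansiveness gives

$$\|x^{k+1}-p^k\|^2\le\|x^k-p^k\|^2-2\lambda^k\langle g^k,x^k-p^k\rangle+b^k,\tag{10}$$

where

$$b^k=(\lambda^k)^2\|g^k+\eta^k\|^2-2\lambda^k\langle\eta^k,x^k-p^k\rangle.$$

The series $\sum_kb^k$ converges a.s. The first terms are summable because $\sum_k(\lambda^k)^2<\infty$ by (5) and $\mathbb E\sum_k\|\lambda^k\eta^k\|^2<\infty$. The second terms are the increments of an $L^2$-bounded martingale, because $K$ is bounded. We apply (10) with two choices of $p^k$.

First, we compare the decisions with their moving average. Choose $T$ with $\gamma^k\le1$ for $k\ge T$, and set

$$y^T=x^T,\qquad y^{k+1}=(1-\gamma^k)y^k+\gamma^kx^k\in K.$$

Take $p^k=y^{k+1}$, so that $x^k-p^k=(1-\gamma^k)(x^k-y^k)$. With $s^k=\|x^k-y^k\|$, the bound $2C\lambda^ks^k\le\gamma^k(s^k)^2+(C\lambda^k)^2/\gamma^k$ turns (10) into

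$$(s^{k+1})^2\le(1-\gamma^k)(s^k)^2+\frac{(C\lambda^k)^2}{\gamma^k}+b^k.$$

By Lemma 1, $x^k-y^k\to0$.

Now let $\hat z^k=w^k+(I-J)y^k$. Then $J\hat z^k=0$ and $\hat z^k=v^k-Jx^k+o(1)$, so $Lv^k=L\hat z^k+o(1)$. By (6),

$$\hat z^{k+1}=\hat z^k+\gamma^kLv^k+\gamma^k(I-J)(x^k-y^k)=(I+\gamma^kL)\hat z^k+o(\gamma^k).$$

By (2) and Lemma 1, $\hat z^k\to0$. Hence $v^k-Jx^k\to0$, and so $g^k-\phi(x^k)\to0$.

Second, take $p^k=x^*$ and $a^k=\|x^k-x^*\|^2$. For every $\delta>0$, (7) and (10) give

$$a^{k+1}\le(1-\kappa\lambda^k)a^k+\kappa\lambda^k\big(\delta+o(1)\big)+b^k.$$

Lemma 1 yields $\limsup a^k\le\delta$, which proves the theorem. ∎

**Remark 5.** The proof of [1, Theorem 3] reuses the estimation-error recursion of Algorithm 1, although the sampling error enters (4) through $x^{k+1}-x^k$. Accounting for it in that recursion adds a term of order $(\lambda^k\mu^k)^2/\gamma^k$. This term is not summable for the admissible choice $\lambda^k\sim k^{-1}$, $\gamma^k\sim k^{-0.9}$, $\mu^k\sim k^{0.3}$. The moving average $y^k$ avoids it. Since $\eta^k=0$ is allowed, the counterexample in Theorem 2 also applies to the privacy clauses of [1, Theorem 4].

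## V. Conclusions

Once the weighted noise series converges, the Wang–Nedić convergence theorem is a deterministic statement. Boundedness, tracking and convergence follow in turn from one scalar lemma, without Lipschitz continuity. A moving average carries the argument over to sampled pseudo-gradients. The same noise condition lets an eavesdropper average the noise away, so an infinite-horizon privacy guarantee for this algorithm can only compare games that have the same equilibrium.
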